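# The determinantal mosaic: a square-root law for the local efficiency of randomization tests of factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mosaic permutation test checks a factor model with $p$ assets and $k$ known exposures by estimating and permuting residuals within tiles. How much power must such a test give up? We study its worst-case Pitman efficiency relative to the Gaussian score test, against local Gaussian alternatives, when every asset has leverage at most $\delta$. First, every group randomization test whose statistics are free of the factor returns, and whose group is chosen independently of the data, has efficiency at most $1-\sqrt{8k/p}+O(\delta)$. Second, a mosaic whose tiles are drawn with probability proportional to the product of their Gram determinants has efficiency at least $1-\sqrt{8\delta}-O(\delta)$. Both bounds hold for every exposure matrix with $\delta\le 1/10$, and they agree up to $O(\delta)$ when the leverages are equal. The tiles must depend on the exposures: we construct models with arbitrarily small $\delta$ in which uniformly random tiles, of any sizes, have efficiency arbitrarily close to zero.

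## 1 Introduction

### 1.1 Motivation and problem statement

Spector, Barber, Hastie, Kahn and Candès (2024) introduced a finite-sample test of the factor model
$$Y_t=LX_t+\epsilon_t,\qquad t=1,\dots,T.$$
Here $Y_t\in\mathbb R^p$ contains asset returns, $L\in\mathbb R^{p\times k}$ is a known exposure matrix of rank $k\ge1$, and the factor returns $X_t$ are unobserved and arbitrary. Time is divided into batches of a fixed length $b\ge2$. The null hypothesis is
$$\mathcal H_0:\ \text{the } p \text{ residual series are independent, and each is exchangeable within batches.}$$

In each batch, their *mosaic permutation test* partitions the assets into tiles, computes least squares residuals $\hat\epsilon$ inside each tile, and permutes time separately in each tile. Splitting has two costs. Correlations inside a tile survive every permutation, and each tile must estimate all $k$ factor returns by itself. Spector et al. examine the loss of power by simulation, for one family of statistics. We ask how large the loss is for the best tiling and statistic, and whether another residual estimator or permutation scheme could avoid it.

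To pose the second question, let $\mathbf Y\in\mathbb R^{T\times p}$ be the data. Let $\mathcal G$ be any group of transformations $g=(g_1,\dots,g_p)$, where $g_j$ permutes the series of asset $j$ within batches.

**Definition 1.1.** A *factor-free randomization test* ranks $S(\mathbf Y)$ among $S(\mathbf Y),S(g^{(1)}\mathbf Y),\dots,S(g^{(R)}\mathbf Y)$. The $g^{(i)}$ are independent and uniform on $\mathcal G$, and the statistic satisfies
$$S\big(g(y+xL^\top)\big)=S(gy)\quad\text{for all } g\in\mathcal G,\ y\in\mathbb R^{T\times p},\ x\in\mathbb R^{T\times k}.$$

Every such test is valid under $\mathcal H_0$. The class contains all mosaic tests whose tiles stay within batches. It also allows nonlinear residual estimators and groups unrelated to any tiling. Except in Section 5.1, $\mathcal G$ is fixed or drawn independently of the data.

### 1.2 Measuring efficiency

Let $n=T(1-1/b)$ be the number of within-batch degrees of freedom per asset. For a symmetric matrix $\Delta$, consider the local alternative
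$$\epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,\ I_p+\Delta/\sqrt n).\tag{1.1}$$
A missing factor with exposures $v$ corresponds to $\Delta=vv^\top$. Section 5.2 treats unequal residual variances. Three quantities govern power.

- **The oracle.** Let $\mathcal M$ be the space of symmetric matrices $M$ with zero diagonal and $ML=0$. Let $\Delta^\circ$ be the orthogonal projection of $\Delta$ onto $\mathcal M$, and set $\mathcal I(\Delta)=\|\Delta^\circ\|^2$. All matrix norms are Frobenius norms unless stated otherwise.

- **A partition.** For $G\subset[p]$, let $H_G$ project $\mathbb R^p$ onto the vectors $u$ that are supported on $G$ and satisfy $L^\top u=0$. For a partition $\pi$ of the assets, set
$$\Delta_\pi=\sum_{G\ne G'\in\pi}H_G\Delta H_{G'},\qquad \mathcal I_\pi(\Delta)=\|\Delta_\pi\|^2.$$

- **A group.** Let $\Pi$ project $\mathbb R^{T\times p}$ onto the orthogonal complement of $\{g(xL^\top):g\in\mathcal G,\ x\in\mathbb R^{T\times k}\}$. Let $\boldsymbol\Delta$ be the operator $y\mapsto y\Delta$, and let $\bar{\boldsymbol\Delta}$ be the average of $g\boldsymbol\Delta g^{-1}$ over $\mathcal G$. Set
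$$\mathcal I_{\mathcal G}(\Delta)=n^{-1}\|\Pi(\boldsymbol\Delta-\bar{\boldsymbol\Delta})\Pi\|^2.$$
For a mosaic with one partition per batch, this is the average of $\mathcal I_\pi(\Delta)$ over batches.

The following proposition, a standard likelihood ratio calculation, converts these quantities into power. Write $\beta(x)=\Phi(\sqrt{x/2}-z_\alpha)$, where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal law.

**Proposition 1.2.** Fix $L,b,\Delta$ and $\alpha\in(0,1/2)$, and let $T\to\infty$ under (1.1).

(a) Any test based on the ordinary least squares (OLS) residuals that has level $\alpha$ under $\mathcal H_0$ has power at most $\beta(\mathcal I(\Delta))+o(1)$. If $\mathcal I(\Delta)>0$, the Gaussian score test attains this power.

(b) Any factor-free randomization test with group $\mathcal G$ has power at most $\beta(\mathcal I_{\mathcal G}(\Delta))+o(1)$, uniformly in $\mathcal G$, $S$ and $R$.

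(c) Draw the partitions of the batches i.i.d. from a law $\nu$ with $\mathbb E_\nu\mathcal I_\pi(\Delta)>0$. The mosaic test with $S=\sum_t\hat\epsilon_t^\top\Delta\hat\epsilon_t$ and $R\to\infty$ has limiting power $\beta(\mathbb E_\nu\mathcal I_\pi(\Delta))$.

We therefore define the *efficiency* of a possibly random group, and of a law on partitions, by
$$\operatorname{eff}(\mathcal G)=\inf_{\mathcal I(\Delta)>0}\frac{\mathbb E\,\mathcal I_{\mathcal G}(\Delta)}{\mathcal I(\Delta)},\qquad \operatorname{eff}(\nu)=\inf_{\mathcal I(\Delta)>0}\frac{\mathbb E_\nu\mathcal I_\pi(\Delta)}{\mathcal I(\Delta)}.$$
A mosaic with efficiency $1/2$ needs twice as many observations as the oracle in its worst direction. This compares power envelopes: both tests may tailor their statistic to $\Delta$, but one randomization scheme must serve every $\Delta$.

### 1.3 Contribution

Let $h_j$ be the leverage of asset $j$, that is, the $j$th diagonal entry of $P=L(L^\top L)^{-1}L^\top$. The leverages average to $k/p$. Suppose they are all at most $\delta\le1/10$.

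**1. A limit for all factor-free randomization tests.** For every such $L$, every data-independent group has efficiency at most $1-\sqrt{8k/p}+O(\delta)$ (Theorem 4.1). When the leverages are comparable, the loss is therefore of the order of the *square root* of the fraction of degrees of freedom spent on factors.

**2. A tiling that attains the limit when leverages are equal.** For every such $L$, the determinantal mosaic has efficiency at least $1-\sqrt{8\delta}-O(\delta)$ (Theorem 3.1). Thus, for every exposure matrix with equal leverages, the best possible efficiency is
$$1-\sqrt{8k/p}+O(k/p),$$
with a universal constant in the remainder. It is reached with about $\sqrt{2kp}$ assets per tile on average.

**3. Failure of uniform tilings.** For exposures in general position, the default tiling of Spector et al. has efficiency at most $0.64+o(1)$ as $k/p\to0$ (Proposition 2.1). Changing the tile sizes is not enough in general. In some models with small leverages and many factors, every tiling that treats the assets symmetrically is nearly powerless against an arbitrarily strong missing factor (Theorem 2.2).

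### 1.4 Related literature

Permutation tests are often asymptotically as powerful as their parametric counterparts (Hoeffding, 1952); see Dobriban (2022) and Kim and Kim (2026) for recent results on their optimality. Finite-sample tests with regression nuisance parameters include those of Lei and Bickel (2021), Guan (2024) and Wen et al. (2025). For a regression coefficient, Wang et al. (2025) show that uniformly drawn permutations can have trivial power because of collinearity. They and Li et al. (2026) improve power by choosing the permutations using the design. Spector, Barber and Candès (2025) extend mosaics to panel data.

Our tiling is a partition version of volume sampling, which selects one subset of rows (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018). Its description by anchors in Section 3.2 follows the known decomposition of a volume sample into a basis and further independent points (see Dereziński et al., 2019). The analysis adapts the barrier method that Marcus, Spielman and Srivastava (2015) used for the Kadison–Singer problem. Closely related polynomials were studied by Bownik et al. (2019) and Leake and Ravichandran (2020), whose results for two parts also require leverage below $1/4$. For large random designs, Dobriban and Sheng (2021) compute the cost of splitting a regression into $D$ parts, which is roughly $Dk/p$.

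Our work differs in two respects.

- We bound a whole class of tests. We know of no earlier efficiency bound, in either direction, for mosaic tests.
- Kadison–Singer theorems give one partition with well-conditioned parts, and a single partition cannot see correlations inside its tiles. We need a random partition that rarely joins any given pair of assets and, on average, preserves every possible missing factor.

### 1.5 Notation

Write $[p]=\{1,\dots,p\}$ and $H=I_p-P$. The matrix $L_G$ consists of the rows of $L$ indexed by $G$. We say $L$ is in *general position* if any $k$ of its rows are linearly independent. The symbol $\preceq$ denotes the semidefinite order. All proofs are in Appendix A.

## 2 Performance of the default tiling

The default of Spector et al. splits each batch uniformly at random into about $p/(5k)$ tiles of nearly equal size. We consider the size of the tiles and their uniformity in turn.

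### 2.1 The default tiles are too small

**Proposition 2.1.** Let $L$ be in general position, with $(p-k)(p-k+1)>2p$. For every law $\nu$ on partitions there is a vector $v$ with $\mathcal I(vv^\top)>0$ and
$$\frac{\mathbb E_\nu\mathcal I_\pi(vv^\top)}{\mathcal I(vv^\top)}\le\max_D\frac{(1-1/D)(p-Dk)^2}{(p-k)(p-k+1)-2p}.$$
Here $D$ ranges over the possible numbers of tiles with more than $k$ assets, and the term for $D=0$ is zero.

For the default, $Dk/p\to1/5$ as $k/p\to0$, so the bound tends to $16/25$. Against some missing factor, the default then needs at least 56% more observations than the oracle.

### 2.2 Uniformly random tiles can be powerless

Fix integers $m\ge2$ and $2\le r\le k/2^{m+1}$, and consider $p=mk+r$ assets.

- There are $k$ industries with $m$ *stocks* each. A stock has exposure one to its own industry and zero to the others.
- There are $r$ *funds*. The exposures of each fund are nonnegative and sum to one. Any $r$ columns of the funds' $r\times k$ exposure matrix are linearly independent, as holds for generic weights.

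Since $L^\top L\succeq mI_k$ and each row has norm at most one, every leverage is at most $1/m$. Call a random tiling *symmetric* if it is independent of the data and its law is unchanged by relabeling the assets. The number and sizes of its tiles are unrestricted.

**Theorem 2.2.** In this model, let the vectors $\epsilon_t$ be i.i.d. Suppose the stock residuals are independent of each other and of the fund residuals, while the fund residuals may depend on each other arbitrarily. Then a level $\alpha$ mosaic test with any symmetric tiling and any statistic rejects with probability at most
$$\alpha+2Tp\exp(-k/2^{m+3}).$$
Moreover, every symmetric law $\nu$ on partitions has $\operatorname{eff}(\nu)\le2p\exp(-k/2^{m+3})$.

The reason is that a tile with at most half of the assets usually omits several industries entirely. Its regression then uses those industries' factor returns to fit the funds perfectly. The example needs $k$ to be large relative to $2^m$. For each fixed $m$, however, the efficiency tends to zero as $k$ grows, so symmetric tilings admit no positive guarantee in terms of leverage alone.

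## 3 Methodology

### 3.1 Main idea

Suppose every leverage equals $\delta$ and we use $D$ tiles. Two assets share a tile with probability about $1/D$. In addition, the regressions remove a fraction of about $D\delta$ of the signal. A covariance involves two tiles, so this second cost is paid twice. We might thus hope to lose only
$$1/D+2D\delta,\tag{3.1}$$
which has minimum value $\sqrt{8\delta}$.

Theorem 2.2 shows what can go wrong: the loss from the regressions may fall entirely on one direction. To spread it evenly, we favor partitions in which every tile determines the factor returns well.

### 3.2 The determinantal mosaic

**Algorithm 1: The determinantal mosaic.**

**Inputs:** returns $\mathbf Y$, exposures $L$, a number of tiles $D\ge2$, and a statistic $S$.

*Step 1.* Independently for each batch, draw an ordered partition $(G_1,\dots,G_D)$ of $[p]$ from
$$\nu_D(G_1,\dots,G_D)\ \propto\ \prod_{a=1}^D\det\big(L_{G_a}^\top L_{G_a}\big).$$

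*Step 2.* Run the mosaic permutation test with these tiles.

The tiles do not use $\mathbf Y$, so the finite-sample validity theorem of Spector et al. applies unchanged.

The Cauchy–Binet formula gives another description of Step 1. First draw disjoint *anchor* sets $A_1,\dots,A_D$ of size $k$, with probability proportional to $\prod_a\det(L_{A_a})^2$. Put $A_a$ in tile $a$, and assign every other asset to an independent uniform tile.

**Theorem 3.1.** Suppose all leverages are at most $\delta$ and $D\delta<1/2$. Let $\eta=D\delta/(1-D\delta)$. Then $\nu_D$ is well defined, and:

(a) $\mathbb E\sum_aH_{G_a}\succeq(1-\eta)H$.

(b) Any two assets share a tile with probability at most $1/D+\eta^2$.

(c) $\operatorname{eff}(\nu_D)\ge1-1/D-2\eta-\eta^2$.

(d) If $[L,v]$ has full column rank and leverages at most $\delta$, then $\mathbb E\,\mathcal I_\pi(vv^\top)\ge(1-1/D)(1-\eta)^2\,\mathcal I(vv^\top)$.

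The bounds depend on $L$ only through $\delta$. In particular, they hold for the model of Section 2.2 with $m>2D$, however many industries it has.

### 3.3 A default number of tiles

For $\delta\le1/10$, formula (3.1) suggests $D=\lceil(2\delta)^{-1/2}\rceil$. Then $1/D\le\sqrt{2\delta}$ and $2\eta+\eta^2=\sqrt{2\delta}+O(\delta)$, so
$$\operatorname{eff}(\nu_D)\ge1-\sqrt{8\delta}-O(\delta).\tag{3.2}$$

**Remark 3.2 (Computation).** A Gibbs sampler that moves one asset at a time leaves $\nu_D$ invariant and needs only rank-one determinant updates. We prove no mixing guarantee for it, and Theorem 3.1 concerns exact draws. Inexact sampling cannot affect the validity of the test.

## 4 Can any randomization test do better?

Definition 1.1 allows much more than tilings. For instance, different assets may be permuted in related but unequal ways. This freedom does not improve on (3.1).

**Theorem 4.1.** Let $L$ be any exposure matrix with leverages at most $\delta\le1/6$. For every $T$ and every fixed or random data-independent group $\mathcal G$,
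$$\operatorname{eff}(\mathcal G)\le\frac{1-\frac{\sqrt8}{k}\sum_jh_j^{3/2}+7\delta}{1-4\delta}\le\frac{1-\sqrt{8k/p}+7\delta}{1-4\delta}.$$
The bound already holds over the alternatives $\Delta=\operatorname{diag}(\xi)P\operatorname{diag}(\xi)$ with $\xi\in\{-1,1\}^p$.

These alternatives add $k$ factors whose exposures are those of $L$, with the signs of some rows reversed. The proof shows that each asset faces a trade-off. If the group keeps the asset aligned with assets that have related exposures, their correlations are not randomized. If the group separates them, the transformed factor returns fill a larger part of the asset's series, and a factor-free statistic must discard that part.

**Corollary 4.2.** There is a universal constant $C$ such that, for every $L$ with leverages at most $\delta\le1/10$ and with $D$ as in Section 3.3,
$$1-\sqrt{8\delta}-C\delta\ \le\ \operatorname{eff}(\nu_D)\ \le\ \sup_{\mathcal G}\operatorname{eff}(\mathcal G)\ \le\ 1-\sqrt{8k/p}+C\delta.$$

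This follows from (3.2) and Theorem 4.1. The table evaluates our bounds for equal leverages. The first row assumes general position and $p\to\infty$, and the second uses the best $D$ in Theorem 3.1(c).

| $k/p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Default mosaic, at most | 0.621 | 0.639 | 0.640 |
| Determinantal mosaic, at least | 0.701 | 0.909 | 0.971 |
| Any group, at most | 0.820 | 0.922 | 0.973 |

**Remark 4.3.** For a random group, Proposition 1.2(b) bounds the power conditionally on $\mathcal G$. If $z_\alpha\le2$, then $\beta$ is concave, so the unconditional power is at most $\beta(\mathbb E\,\mathcal I_{\mathcal G}(\Delta))+o(1)$.

## 5 Extensions

### 5.1 Tilings learned from earlier batches

Spector et al. also propose choosing each batch's partition from the mosaic residuals of earlier batches, by a rule that ignores the order of rows within tiles. Call such a test *batchwise adaptive*. In large models in general position, adaptivity does not remove the square-root loss, even if the rule knows $\Delta$.

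**Proposition 5.1.** Let $L$ be in general position, with $k\le p/2$ and $p$ larger than a universal constant. There is a $\Delta\succeq0$ with $\mathcal I(\Delta)>0$ such that
$$\iota:=\max_\pi\mathcal I_\pi(\Delta)\le\left(\frac{e^{-\sqrt{8k/p}}}{(1-k/p)^2}+O\Big(\sqrt{\tfrac{\log p}{p}}\Big)\right)\mathcal I(\Delta).$$
Under (1.1), every batchwise adaptive mosaic test has power at most $\beta(\iota)+o(1)$ as $T\to\infty$.

### 5.2 Unequal residual variances

Suppose $I_p$ in (1.1) is replaced by $\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Dividing asset $j$ by $\sigma_j$ commutes with every $g\in\mathcal G$. Also, the mosaic residuals before and after this rescaling determine each other, tile by tile. Our results therefore apply to the rescaled model, whose exposure matrix is $\operatorname{diag}(\sigma)^{-1}L$. The tiling and the statistic now use $\sigma$. A poor prior guess of $\sigma$ can reduce power but cannot affect validity.

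## 6 Discussion

For small equal leverages, we have found the best local efficiency of a factor-free randomization test up to $O(k/p)$, and shown that a mosaic attains it. Several questions remain.

- *Sampling.* Kadison–Singer partitions can now be found in polynomial time (Ezeunala and Jiang, 2026; Jadbabaie et al., 2026; Kathuria, 2026). We do not know whether $\nu_D$ can be sampled in polynomial time.
- *Large or unequal leverages.* Our bounds do not match in these cases. Tiles of unequal sizes may help when the leverages differ.
- *Other tests.* Theorem 4.1 concerns Definition 1.1. It does not cover tests that compare a different pair of statistics for each permutation, as Guan (2024) does in regression.

## Appendix A: Proofs

We use three elementary observations.

**(F1)** The map $\Delta\mapsto\Delta_\pi$ is the orthogonal projection of the symmetric matrices onto a subspace $\mathcal M_\pi\subset\mathcal M$. Hence $\mathcal I_\pi(\Delta)=\mathcal I_\pi(\Delta^\circ)\le\mathcal I(\Delta)$.

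**(F2)** Among symmetric matrices with $M=HMH$, the orthogonal complement of $\mathcal M$ is spanned by the matrices $He_ie_i^\top H$. Hence $H\Delta H=\Delta^\circ+H\Lambda H$ for some diagonal $\Lambda$.

**(F3)** Split $\mathbb R^T$ into the series that are constant on batches and the $n$-dimensional space of *contrasts*, which have zero batch means. The operators $g$, $\Pi$ and $\boldsymbol\Delta$ respect this splitting. Each $g_j$ is the identity on the first part, so $\boldsymbol\Delta-\bar{\boldsymbol\Delta}$ vanishes there. When computing $\mathcal I_{\mathcal G}$, we may thus treat each $g_j$ as an orthogonal $n\times n$ matrix.

For a mosaic, consider the contrasts of a batch with partition $\pi$. There, averaging over $\mathcal G$ deletes the entries of $\Delta$ that link different tiles, and $\Pi$ acts as $\sum_{G\in\pi}H_G$. This shows that $\mathcal I_{\mathcal G}$ is the average of the $\mathcal I_\pi$.

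### A.1 Proof of Theorem 3.1

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use the following standard facts (Wagner, 2011; Marcus et al., 2015).

- If the matrices $C_j$ are real and positive semidefinite, then $\det(\sum_jt_jC_j)$ is stable or zero.
- The class of polynomials that are stable or zero is closed under products, under $\partial_j$, under $1+c\,\partial_j$ for real $c$, and under fixing a variable at a real value.
- If $F$ is stable, then $\operatorname{Im}(\partial_lF/F)\le0$ when all variables have positive imaginary part. Hence $zF-\partial_lF$ is stable, where $z$ is a new variable.
- Suppose $f\ne0$ and $\phi$ are univariate real polynomials and $zf(t)-\phi(t)$ is stable. Then $f$ has only real roots $-\rho_i$, and $\phi/f$ maps the upper half-plane into the closed lower half-plane. Consequently,
$$\frac{\phi(t)}{f(t)}=c_0-c_1t+\sum_i\frac{m_i}{t+\rho_i},\qquad c_0\in\mathbb R,\quad c_1,m_i\ge0.\tag{A.1}$$

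Set $\tau=D\delta$, so that $\eta=\tau/(1-\tau)<1$, and let $\omega=(1-\eta)/D$. For a univariate polynomial, define $\mathsf Af=f(0)+f'(0)/D$.

**Lemma A.1.** Let $f\ne0$ have nonnegative coefficients, let $zf-\phi$ be stable, and suppose $\omega f'(\omega)/f(\omega)\le\tau$. Then
$$f(0)\ge(1-\eta)\,\mathsf Af>0\qquad\text{and}\qquad\frac{\mathsf A\phi}{\mathsf Af}\le\frac{\phi(\omega)}{f(\omega)}.$$

*Proof.* Write $f=c\prod_i(t+\rho_i)$ with $c>0$ and $\rho_i\ge0$. The numbers $\tau_i=\omega/(\omega+\rho_i)$ sum to at most $\tau<1$. So every $\rho_i$ is positive, and
$$\omega\sum_i\frac1{\rho_i}=\sum_i\frac{\tau_i}{1-\tau_i}\le\eta.$$
Let $\tilde f$ be $f$ or one of the polynomials $f_i=f/(t+\rho_i)$. Then
$$0<\mathsf A\tilde f\le\tilde f(0)\Big(1+\frac{\eta}{D\omega}\Big)=\frac{\tilde f(0)}{1-\eta}.$$
This proves the first claim. It also gives $\mathsf A(t\tilde f)=\tilde f(0)/D\ge\omega\,\mathsf A\tilde f$. Therefore
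$$\mathsf A(tf)\ge\omega\,\mathsf Af,\qquad \mathsf Af=\mathsf A(tf_i)+\rho_i\mathsf Af_i\ge(\omega+\rho_i)\,\mathsf Af_i.$$
By (A.1), $\phi=c_0f-c_1tf+\sum_im_if_i$. Applying $\mathsf A$ to each term proves the second claim. ∎

For matrices $W_1,\dots,W_D$ with $p$ rows, define
$$Z(W_1,\dots,W_D)=D^{-p}\sum_{(G_1,\dots,G_D)}\ \prod_a\det\big((W_a)_{G_a}^\top(W_a)_{G_a}\big),$$
where the sum runs over all assignments of the assets to $D$ tiles. This function is symmetric in its arguments.

**Lemma A.2.** Suppose each $W_a$ has full column rank and leverages at most $\delta$. Then $Z(W_1,\dots,W_D)>0$. If $v\in\mathbb R^p$ has distance $\kappa$ from the column space of $W_1$, then
$$Z([W_1,v],W_2,\dots,W_D)\ge\omega\kappa^2\,Z(W_1,\dots,W_D).$$

*Proof.* **Step 1: a polynomial formula.** Define
$$F(t_1,\dots,t_p)=\prod_a\det\big(W_a^\top\operatorname{diag}(t)W_a\big),$$
and define $F^+$ in the same way with $[W_1,v]$ in place of $W_1$. By Cauchy–Binet, each determinant has nonnegative coefficients and is affine in each $t_j$. For affine functions $f_1,\dots,f_D$,
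$$\mathsf A\prod_af_a=\frac1D\sum_af_a(1)\prod_{a'\ne a}f_{a'}(0).$$
Thus applying $\mathsf A$ in the variable $t_j$ averages over the tile of asset $j$. Let $F_J$ and $F_J^+$ be the results of applying $\mathsf A$ in all variables indexed by $J$. Then $F_{[p]}$ and $F^+_{[p]}$ are the two values of $Z$ in the lemma.

**Step 2: stability.** The polynomial $F$ is stable. So is $zF+F^+$, which arises from $F^+$ by adding $z$ to the last diagonal entry of the first Gram matrix. By the closure properties, $F_J$ and $zF_J+F_J^+$ are stable or zero. Also, $F_J$ has nonnegative coefficients.

**Step 3: induction.** We claim that for every $J$, when all remaining variables equal $\omega$,
$$F_J>0,\qquad \omega\,\frac{\partial_lF_J}{F_J}\le\tau\ \ (l\notin J),\qquad\frac{F_J^+}{F_J}\ge\omega\kappa^2.\tag{A.2}$$
For $J=\emptyset$, the middle expression is the sum of the $l$th leverages of $W_1,\dots,W_D$, so it is at most $\tau$. The last expression equals $\omega\kappa^2$ by the Schur complement formula.

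Suppose (A.2) holds for $J$, and take $j\notin J$. Fix every remaining variable other than $t_j$ at $\omega$. Apply Lemma A.1 with $f=F_J$, first with $\phi=\partial_lF_J$ for each $l\notin J\cup\{j\}$, and then with $\phi=-F_J^+$. Since $\partial_l$ commutes with the application of $\mathsf A$ in $t_j$, this gives (A.2) for $J\cup\{j\}$. Taking $J=[p]$ proves the lemma. ∎

We now prove the four parts of the theorem. Let $Z=Z(L,\dots,L)$. It is positive by Lemma A.2, so $\nu_D$ is well defined.

**Parts (a) and (d).** For every $G$ and $v$,
$$\det\big([L,v]_G^\top[L,v]_G\big)=\det(L_G^\top L_G)\,\|H_Gv\|^2.$$
Lemma A.2 therefore gives $\mathbb E\|H_{G_a}v\|^2\ge\omega\|Hv\|^2$. Summing over $a$ proves (a).

Under the assumption of (d), we can apply the lemma a second time, with $[L,v]$ as one of the matrices. For $a\ne a'$ this gives
$$\mathbb E\big[\|H_{G_a}v\|^2\|H_{G_{a'}}v\|^2\big]\ge\omega^2\|Hv\|^4.$$
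Sum over the $D(D-1)$ ordered pairs, and use $\mathcal I(vv^\top)\le\|Hv\|^4$.

**Part (b).** Take $W_1=\dots=W_D=L$, and let $U$ be the union of the anchor sets. By Cauchy–Binet, the probability of a given value of $U$ is $D^{-|U|}/Z$ times the coefficient of $\prod_{j\in U}t_j$ in $F$. With $f=F_{[p]\setminus\{j\}}$, Lemma A.1 and (A.2) yield
$$\mathbb P(j\notin U)=f(0)/\mathsf Af\ge1-\eta.$$

Next fix $j\ne l$, let $J=[p]\setminus\{j,l\}$, and write $F_J=\sum_{x,y}\gamma_{xy}t_j^xt_l^y$. For $x,y\in\{0,1\}$,
$$\mathbb P(\mathbf 1_{j\in U}=x,\ \mathbf 1_{l\in U}=y)=\gamma_{xy}D^{-x-y}/Z.$$
We have $\gamma_{00}\gamma_{11}\le\gamma_{10}\gamma_{01}$. This is trivial if $\gamma_{00}=0$. Otherwise, (A.1) shows that $\partial_lF_J/F_J$, evaluated at $t_l=0$, has nonpositive derivative at $t_j=0$, which is the same inequality. The two indicators therefore have nonpositive covariance, so $\mathbb P(j,l\in U)\le\eta^2$. Given anchors that omit $j$ or $l$, the two assets share a tile with probability exactly $1/D$. This proves (b).

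**Part (c).** By (F1), it suffices to consider $\Delta\in\mathcal M$. Let $\hat H=\sum_aH_{G_a}$, which is an orthogonal projection. Then
$$\begin{aligned}\mathcal I_\pi(\Delta)&=\|\hat H\Delta\hat H\|^2-\sum_a\|H_{G_a}\Delta H_{G_a}\|^2\\&\ge\|\Delta\|^2-2\operatorname{tr}\big(\Delta(I-\hat H)\Delta\big)-\sum_a\sum_{j,l\in G_a}\Delta_{jl}^2.\end{aligned}$$
Since $H\Delta=\Delta$, part (a) bounds the expected trace by $\eta\|\Delta\|^2$. Since $\Delta$ has zero diagonal, part (b) bounds the expected last sum by $(1/D+\eta^2)\|\Delta\|^2$. ∎

### A.2 Proof of Theorem 4.1

Let $\xi$ have independent uniform signs, and set $\Delta=\operatorname{diag}(\xi)P\operatorname{diag}(\xi)$. We bound $\mathbb E_\xi\mathcal I_{\mathcal G}(\Delta)$ from above for each fixed $\mathcal G$, and $\mathbb E_\xi\mathcal I(\Delta)$ from below. By (F3), we view all operators as $p\times p$ arrays of $n\times n$ blocks. We repeatedly use $\sum_lP_{jl}^2=h_j$ and $P_{jl}^2\le h_jh_l$.

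**Step 1: the alignment of two assets.** Define
$$\Gamma_{jl}=\frac1{|\mathcal G|}\sum_gg_jg_l^\top,\qquad V_{jl}=I_n-\Gamma_{jl},\qquad c_{jl}=\frac{\|\Gamma_{jl}\|^2}n,\qquad C_j=\sum_lP_{jl}^2c_{jl}.$$
The map $B\mapsto|\mathcal G|^{-1}\sum_gg_jBg_l^\top$ averages an orthogonal representation, so it is an orthogonal projection on $n\times n$ matrices. It sends $I_n$ to $\Gamma_{jl}$. Hence $\|V_{jl}\|^2=n(1-c_{jl})$.

More generally, suppose $0\preceq K\preceq\theta I_n$ and $K$ commutes with $g_j$ for every $g\in\mathcal G$. The projection sends $K^{1/2}$ to $K^{1/2}\Gamma_{jl}$, so
$$\|K^{1/2}V_{jl}\|^2=\operatorname{tr}K-\|K^{1/2}\Gamma_{jl}\|^2\ge\operatorname{tr}K-n\theta c_{jl}.\tag{A.3}$$

**Step 2: the part of each series that must be discarded.** Let $\bar{\mathbf P}$ be the group average of the operator $y\mapsto yP$. Its blocks are $P_{jl}\Gamma_{jl}$. It is the average of the projections onto the spaces $\{g(xL^\top)\}_x$, so it is positive semidefinite and its kernel is the range of $\Pi$.

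Assets with $h_j=0$ receive weight zero below and can be ignored. For the others, define
$$\theta_j=\sqrt{2h_j+4h_j^2}-2h_j,\qquad\lambda_j=\frac{\theta_j}{2h_j},\qquad\psi_j(x)=1-(1-\lambda_jx)_+^2.$$
This choice gives $2h_j\lambda_j^2=1-2\theta_j$. For $x\ge0$,
$$0\le\psi_j(x)\le\mathbf 1_{x>0},\qquad2\lambda_jx-\lambda_j^2x^2\le\psi_j(x)\le2\lambda_jx.$$
Let $K_j$ be the $j$th diagonal block of $\psi_j(\bar{\mathbf P})$, and let $x_j=\operatorname{tr}(K_j)/n$. The $j$th diagonal block of $\bar{\mathbf P}$ is $h_jI_n$, and that of $\bar{\mathbf P}^2$ has trace $nC_j$. It follows that
$$\Pi_{jj}\preceq I_n-K_j,\qquad0\preceq K_j\preceq\theta_jI_n,\qquad x_j\ge\theta_j-\lambda_j^2C_j.\tag{A.4}$$
Moreover, $\bar{\mathbf P}$ commutes with every $g$, and $g$ is block diagonal. So $K_j$ commutes with $g_j$.

**Step 3: the average information of the group.** The blocks of $\boldsymbol\Delta-\bar{\boldsymbol\Delta}$ are $\xi_j\xi_lP_{jl}V_{jl}$, where $V_{jj}=0$ and $V_{lj}=V_{jl}^\top$. The products $\xi_j\xi_l$ with $j<l$ are orthonormal. Expanding the squared norm gives
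$$\mathbb E_\xi\mathcal I_{\mathcal G}(\Delta)=\frac1n\sum_{j,l}P_{jl}^2\operatorname{tr}\big(\Pi_{jj}V_{jl}\Pi_{ll}V_{jl}^\top\big)+\frac1n\sum_{j\ne l}P_{jl}^2\operatorname{tr}\big((\Pi_{lj}V_{jl})^2\big).\tag{A.5}$$

Consider the second term. The operator norm of $V_{jl}$ is at most $2$, so each trace is at most $4\|\Pi_{lj}\|^2$. Since $\Pi$ is a projection,
$$\sum_{l\ne j}\|\Pi_{lj}\|^2=\operatorname{tr}(\Pi_{jj}-\Pi_{jj}^2)\le n/4.$$
As $P_{jl}^2\le\delta h_j$, the second term is at most $\delta k$.

For the first term, (A.4) and then (A.3) give
$$\begin{aligned}\operatorname{tr}\big(\Pi_{jj}V_{jl}\Pi_{ll}V_{jl}^\top\big)&\le\operatorname{tr}\big((I_n-K_j)V_{jl}(I_n-K_l)V_{jl}^\top\big)\\&=\|V_{jl}\|^2-\|K_j^{1/2}V_{jl}\|^2-\|K_l^{1/2}V_{lj}\|^2+\|K_j^{1/2}V_{jl}K_l^{1/2}\|^2\\&\le n\Big[1-x_j-x_l-(1-\theta_j-\theta_l)c_{jl}+\tfrac12(\theta_j^2+\theta_l^2)\Big].\end{aligned}$$
Sum with weights $P_{jl}^2/n$, and use the last inequality in (A.4). The first term of (A.5) is at most
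$$\sum_j\Big[h_j(1-2x_j+\theta_j^2)-(1-2\theta_j)C_j\Big]\le\sum_j\Big[h_j(1-\theta_j)^2+(2h_j\lambda_j^2-1+2\theta_j)C_j\Big].$$
The coefficient of $C_j$ is zero by our choice of $\theta_j$, so the bound no longer depends on $\mathcal G$.

Finally, $\sqrt{2h_j}-2h_j\le\theta_j\le\sqrt{2h_j}$ gives $(1-\theta_j)^2\le1-\sqrt{8h_j}+6h_j$. We conclude that
$$\mathbb E_\xi\mathcal I_{\mathcal G}(\Delta)\le k-\sqrt8\sum_jh_j^{3/2}+7\delta k.\tag{A.6}$$

**Step 4: the average information of the oracle.** For $j\ne l$, let $E_{jl}=e_je_l^\top+e_le_j^\top$. Then
$$\|HE_{jl}H\|^2=2(H_{jj}H_{ll}+H_{jl}^2)\ge2(1-\delta)^2.$$
By (F2), we obtain $\mathcal I(E_{jl})$ by subtracting the squared norm of the projection onto the span of the matrices $He_ie_i^\top H$. Writing $\odot$ for the entrywise product, their Gram matrix is
$$H\odot H=I_p-2\operatorname{diag}(h)+P\odot P\succeq(1-2\delta)I_p.$$
Their inner products with $HE_{jl}H$ are $2H_{ij}H_{il}$. The off-diagonal entries of $H$ are at most $\delta$ in absolute value, and its columns have norm at most one. So these inner products have squared sum at most $8\delta^2$. For $\delta\le1/6$,
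$$\mathcal I(E_{jl})\ge2(1-\delta)^2-\frac{8\delta^2}{1-2\delta}\ge2(1-3\delta).$$
The form $\mathcal I$ ignores the diagonal of $\Delta$. Therefore
$$\mathbb E_\xi\mathcal I(\Delta)=\sum_{j<l}P_{jl}^2\,\mathcal I(E_{jl})\ge(1-3\delta)\sum_jh_j(1-h_j)\ge(1-4\delta)k.\tag{A.7}$$

**Step 5: conclusion.** Average (A.6) over the law of $\mathcal G$ and compare with (A.7). Some $\xi$ with $\mathcal I(\Delta)>0$ has an information ratio no larger than the ratio of the two bounds. This is the first inequality of the theorem. The second follows from Jensen's inequality, $\sum_jh_j^{3/2}\ge k\sqrt{k/p}$. ∎

### A.3 Proofs of Proposition 2.1 and Theorem 2.2

*Proof of Proposition 2.1.* Let $v\sim\mathcal N(0,I_p)$. Every $M\in\mathcal M$ with $\|M\|=1$ satisfies $\mathbb E(v^\top Mv)^2=2$. Summing over orthonormal bases gives
$$\mathbb E\,\mathcal I(vv^\top)=2\dim\mathcal M\ge(p-k)(p-k+1)-2p,\qquad\mathbb E\,\mathcal I_\pi(vv^\top)=2\dim\mathcal M_\pi.$$
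In general position, $H_G$ has rank $d_G=(|G|-k)_+$. If $D\ge1$ of these ranks are positive, Cauchy–Schwarz gives
$$2\dim\mathcal M_\pi=\Big(\sum_Gd_G\Big)^2-\sum_Gd_G^2\le(1-1/D)(p-Dk)^2.\tag{A.8}$$
Average over $\nu$, and choose a $v$ whose ratio is at most the ratio of the expectations. ∎

*Proof of Theorem 2.2.* **Step 1: small tiles omit many industries.** A symmetric tiling is a mixture of fixed tilings with uniformly relabeled assets. Call a tile *small* if it has at most $p/2$ assets. Its set of assets $G$ is uniform among the sets of its size.

Let $G^*$ contain each asset independently with probability $1/2$. The number of industries with no stock in $G^*$ is $\operatorname{Binomial}(k,2^{-m})$. By Chernoff's bound, this number is below $r$ with probability at most $\exp(-k/2^{m+3})$. The event $|G^*|\ge p/2$ has probability at least $1/2$, and conditionally on it we can realize $G$ as a subset of $G^*$. Hence $G$ omits fewer than $r$ industries with probability at most $2\exp(-k/2^{m+3})$.

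There are at most $Tp$ tiles. So every small tile omits at least $r$ industries, except with probability at most $2Tp\exp(-k/2^{m+3})$.

**Step 2: on this event, the test keeps its level.** Let $u$ be supported on a small tile, with $L^\top u=0$. The equations of $r$ omitted industries involve only the fund coordinates of $u$, and they force those coordinates to vanish. Thus the mosaic residuals of a small tile depend only on its stock residuals.

At each time point, at most one tile is not small. The mosaic residuals of different tiles are therefore independent, and each tile has i.i.d. rows. Their joint law is invariant under the mosaic permutations, so the conditional rejection probability is at most $\alpha$.

**Step 3: efficiency.** Let $v$ be the indicator vector of two funds. By Steps 1 and 2, applied to a single partition, $H_Gv\ne0$ for at most one tile, except with probability at most $2p\exp(-k/2^{m+3})$. When at most one tile has $H_Gv\ne0$, we have $\mathcal I_\pi(vv^\top)=0$. By (F1), it remains to check that $\mathcal I(vv^\top)>0$.

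Let $u$ hold one unit of the first fund, hedged with the first stock of each industry. Let $u'$ hold one unit of the second fund, hedged with the second stock of each industry. These vectors have disjoint supports and satisfy $L^\top u=L^\top u'=0$. So $M=uu'^\top+u'u^\top$ lies in $\mathcal M$, and $v^\top Mv=2\ne0$. ∎

### A.4 Proofs of Propositions 1.2 and 5.1

We use the following Gaussian calculation. Let $A_0,A_1$ be symmetric matrices of dimension $O(n)$ with bounded operator norms. The most powerful level $\alpha$ test of $\mathcal N(0,I+A_0/\sqrt n)$ against $\mathcal N(0,I+A_1/\sqrt n)$ has power
$$\beta\big(\|A_1-A_0\|^2/n\big)+o(1),\tag{A.9}$$
uniformly in $A_0,A_1$. Indeed, a linear transformation turns the covariances into $I$ and $\operatorname{diag}(1+\mu_i)$, with $\max_i|\mu_i|=O(n^{-1/2})$ and $\sum_i\mu_i^2=\|A_1-A_0\|^2/n+o(1)$. Along any subsequence on which this sum tends to $x$, the log likelihood ratio converges under the first law to $\mathcal N(-x/4,x/2)$. Le Cam's third lemma and the Neyman–Pearson lemma give (A.9).

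*Proof of Proposition 1.2.* **(a)** Take $\Lambda$ from (F2). Consider the law under which the batch means are distributed as in (1.1), while the $n$ orthonormal contrasts are independently $\mathcal N(0,I_p+\Lambda/\sqrt n)$. Given the batch means, $\mathcal H_0$ holds. So a valid test has level $\alpha$ under this law. For the OLS residuals, its covariance differs from that under (1.1) by $\Delta^\circ/\sqrt n$ in each contrast. Now apply (A.9).

The score test is the one-sided $t$-test applied to $w_i^\top\Delta^\circ w_i$, where $w_1,\dots,w_n\in\mathbb R^p$ are the orthonormal contrasts of $\mathbf Y$. These variables do not involve the factor returns, and they have mean zero whenever the residual covariance is diagonal. Under (1.1), they are i.i.d. with mean $\mathcal I(\Delta)/\sqrt n$ and variance $2\mathcal I(\Delta)+o(1)$. This gives the stated power.

**(b)** Replacing $y$ by $g^{-1}y$ in Definition 1.1 gives $S(y+g(xL^\top))=S(y)$ for all $g,x,y$. Hence $S(y)=S(\Pi y)$. Since $\Pi$ commutes with $\mathcal G$, the test depends on the data only through $\Pi\mathbf Y=\Pi\epsilon$. The law $\mathcal N(0,I+\bar{\boldsymbol\Delta}/\sqrt n)$ is invariant under $\mathcal G$, so the test has level $\alpha$ under it. Apply (A.9) on the range of $\Pi$, with $A_0=\Pi\bar{\boldsymbol\Delta}\Pi$ and $A_1=\Pi\boldsymbol\Delta\Pi$.

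**(c)** Let $x=\mathbb E_\nu\mathcal I_\pi(\Delta)$. Up to a term that the permutations leave unchanged, $S=\sum_iq_i$, where
$$q_i=\sum_{t\in\text{batch }i}(\epsilon_t-\bar\epsilon_i)^\top\Delta_{\pi_i}(\epsilon_t-\bar\epsilon_i)$$
and $\bar\epsilon_i$ is the batch mean. Under (1.1), the central limit theorem gives $n^{-1/2}\sum_iq_i\Rightarrow\mathcal N(x,2x)$.

Given the data and the tiling, the permuted $q_i$ are independent with mean zero. If the residuals are standard normal, each permuted $q_i$ has the same unconditional law as $q_i$. Apply the law of large numbers to their conditional second and fourth moments. Lyapunov's theorem then shows that the permutation law of $n^{-1/2}\sum_iq_i$ converges in probability to $\mathcal N(0,2x)$. By contiguity, this also holds under (1.1). The critical value thus tends to $z_\alpha\sqrt{2x}$, and the power tends to $\beta(x)$. ∎

*Proof of Proposition 5.1.* **Step 1: one alternative that is hard for every partition.** Let $N=\dim\mathcal M=(p-k)^2/2+O(p)$ and $N_\pi=\dim\mathcal M_\pi$. By (A.8),
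$$2N_\pi\le p^2\max_{D\ge1}e^{-1/D-2Dk/p}\le p^2e^{-\sqrt{8k/p}}.$$
Draw $\Delta$ from the standard Gaussian law on $\mathcal M$, and let $u^2=2\log(3p^p)$. There are at most $p^p$ partitions. By Gaussian concentration and a union bound, $\mathcal I_\pi(\Delta)\le(\sqrt{N_\pi}+u)^2$ for all $\pi$ with probability at least $2/3$. By Chebyshev's inequality, $\mathcal I(\Delta)\ge N-3\sqrt N$ with probability at least $7/9$. Any $\Delta$ satisfying both events has the stated ratio. Adding a multiple of $I_p$ makes it positive semidefinite and changes neither $\mathcal I$ nor $\mathcal I_\pi$.

**Step 2: the power of an adaptive test.** Define a law $Q$ for the partitions and mosaic residuals, one batch at a time. Choose $\pi_i$ by the adaptive rule. Then draw the batch's mosaic residuals as under (1.1), except that the covariances between different tiles are set to zero in each contrast. Permutations within tiles change neither the residual density nor the choices of the rule. So the test has level $\alpha$ under $Q$.

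Give the tester one additional observation in batch $i$. Its law is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(a_i,1)$ under the alternative, where
$$a_i^2=(b-1)\big(\iota-\mathcal I_{\pi_i}(\Delta)\big)/(2n).$$
Under $Q$ and given the past, the log likelihood ratio of each augmented batch has mean $-(b-1)\iota/(4n)+O(n^{-3/2})$, variance $(b-1)\iota/(2n)+O(n^{-3/2})$, and fourth moment $O(n^{-2})$. There are $n/(b-1)$ batches. By the martingale central limit theorem, the total converges to $\mathcal N(-\iota/4,\iota/2)$. As in (A.9), the power is at most $\beta(\iota)+o(1)$. ∎
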